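# Linear images of nice cones, and singularities that no lift removes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed convex cone is *nice* if every linear functional that is nonnegative on a face agrees on that face with one that is nonnegative on the whole cone. This property underlies Ramana-type extended duals, and linear maps can destroy it. We show that it cannot always be restored by passing to a lift. The moment cone of degree $2d$ in $n$ variables is a linear image of a nice cone only in Hilbert's cases, and the cone of separable $k\times l$ states only if $kl\le 6$. The lift may be any finite-dimensional closed convex cone, with no algebraicity or smoothness assumed.

Outside Hilbert's cases, every lift of the moment cone carries a feasibility problem of singularity degree one whose Hölder exponent is less than $2d^{2-n}$. The obstruction persists if the lift may also use quantum relative entropy cones and, for moment cones, arbitrary cones with short chains of faces. In contrast, every completely positive cone is a linear image of a nice semialgebraic cone.

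## 1 Introduction

Let $\mathcal K$ be a closed convex cone in a Euclidean space $\mathbb E$, and let $\mathcal M:\mathbb E\to\mathbb F$ be linear. The conic program

$$
(P)\qquad \max\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal M(X)=b,\quad X\in\mathcal K
$$

is feasible exactly when $b$ lies in $\mathcal C=\mathcal M(\mathcal K)$. We call $(\mathcal K,\mathcal M)$ a *lift* of $\mathcal C$. If $(P)$ is feasible but not strictly feasible, facial reduction [5] passes through a chain of faces, each exposed in the previous one, to the smallest face containing the feasible region. The least number of steps is the *singularity degree*. Wang and Wolkowicz, extending [6], showed that this number does not depend on the lift.

**Theorem 1.1** ([28, Corollary 3.8]). *For $b\in\mathcal C$, the singularity degree of $(P)$ is the least number of exposing steps leading from $\mathcal C$ to its smallest face containing $b$.*

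What the singularity degree says about $(P)$ does depend on the lift. Over the semidefinite cone it controls the length of an extended dual, and it gives Sturm's error bound [27]. Pataki's extended duals [21] are available when $\mathcal K$ is nice. Lourenço's error analysis [13] applies when $\mathcal K$ is amenable, which is a stronger condition. A linear image of such a cone need not even be facially exposed, and these images are the subject of [28]. This suggests the converse question:

> *Can the facial structure of a closed convex cone always be repaired by choosing a nice lift?*

There are many nice cones to choose from. They include all spectrahedral, homogeneous, hyperbolicity and strictly convex cones [14, 15], and they need not be semialgebraic. As far as we know, no closed convex cone has previously been shown to lack a nice lift. We prove the following.

1. Moment cones and separable cones have nice lifts only in the classical cases where they are spectrahedral (Theorems 4.1 and 4.2). In all other cases, every lift has a poor error bound at some exposed face.
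2. The obstruction survives the addition of exponential and quantum relative entropy cones. Moreover, no finite list of cones, used together with all nice cones, represents every moment cone (Theorem 4.5).
3. Every completely positive cone has a nice semialgebraic lift (Theorem 5.2). For order at least five these cones have no semidefinite lift [4], so the two kinds of representability differ on standard cones.

The main tool is Theorem 3.2. It extracts a smooth field of subspaces from an arbitrary lift, even one that has no differentiable selection.

## 2 Background: nice cones and their lifts

### 2.1 Notation

All spaces are finite-dimensional. We write $G\unlhd\mathcal K$ for a nonempty face, $\operatorname{ri}$ for relative interior, and $G^*$, $G^\perp$ for the dual cone and orthogonal complement. Projectors are orthogonal. If a subspace $L$ meets $\operatorname{ri}G$, then [22, Corollary 16.4.2]

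$$
(L\cap G)^*=L^\perp+G^*. \tag{2.1}
$$

A *lift over* $\mathcal K_1,\dots,\mathcal K_N$ is a lift with $\mathcal K=L\cap(\mathcal K_1\times\dots\times\mathcal K_N)$, where $L$ is a subspace. For closed $\mathcal C$ this covers the affine slices of [9], since one can homogenize with an extra factor $\mathbb R_+$.

A subset of an open set $\Omega$ is *residual* in $\Omega$ if its complement in $\Omega$ is meager. We use the Kuratowski–Ulam theorem [19, Chapter 15]: if $N\subseteq\mathbb R^k\times\mathbb R^l$ is meager, then the section $N_s$ is meager for every $s$ outside a meager subset of $\mathbb R^k$.

#### 2.1.1 Moment, separable, completely positive and entropy cones

Let $\mathrm{Pos}_{n,2d}$ be the cone of nonnegative forms of degree $2d$ in $n$ variables. Its dual $\mathrm{Mom}_{n,2d}$ is the convex cone generated by point evaluations.

The cone $\mathrm{Sep}_{k,l}$ is generated by the matrices $(\xi\otimes\eta)(\xi\otimes\eta)^*$ with $\xi\in\mathbb C^k$, $\eta\in\mathbb C^l$. The cone $\mathrm{CP}_n$ is generated by the matrices $xx^T$ with $x\in\mathbb R^n_+$.

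For Hermitian $k\times k$ matrices put $D(A\|B)=\operatorname{tr}A(\log A-\log B)$. The closed convex cone

$$
\mathrm{QRE}_k=\{(A,B,t): A,B\succeq0,\ \operatorname{range}A\subseteq\operatorname{range}B,\ D(A\|B)\le t\}
$$

is the quantum relative entropy cone; see [8]. For $k=1$ it is isomorphic to the exponential cone.

### 2.2 Niceness and error bounds

A closed convex cone $\mathcal K$ is *nice* if $G^*=\mathcal K^*+G^\perp$ for every $G\unlhd\mathcal K$. Equivalently, each of these sums is closed. Products and intersections of nice cones are nice [20]. We use niceness through the following inequality.

**Lemma 2.1.** *If $Y\in\mathcal K^*+G^\perp$, there is a constant $c$ such that $\langle Y,X\rangle\ge-c\operatorname{dist}(X,\operatorname{span}G)$ for all $X\in\mathcal K$.*

*Proof.* Write $Y=Y'+Y''$ with $Y'\in\mathcal K^*$ and $Y''\in G^\perp$, and take $c=\|Y''\|$. ∎

A face $G$ is the solution set of the system

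$$
X\in\mathcal K,\qquad X\in\operatorname{span}G. \tag{2.2}
$$

If $G$ is proper and exposed, this system has singularity degree one. It has an *error bound with exponent $\theta>0$* if, on each bounded subset of $\mathcal K$,

$$
\operatorname{dist}(X,G)=O\big(\operatorname{dist}(X,\operatorname{span}G)^\theta\big).
$$

The cone is *amenable* if $\theta=1$ works for every face.

The closest earlier results concern semidefinite lifts. Scheiderer [25] excluded them for moment cones outside Hilbert's cases, Fawzi [7] for separable cones, and Bodirsky, Kummer and Thom [4] for copositive cones and hence their duals. These theorems do not cover all nice cones: a recent preprint [18] gives hyperbolicity cones without semidefinite lifts. Ng and Saunderson [17] proved limitations for particular hyperbolic certificates of nonnegativity. Averkov [1] and Saunderson [23] excluded lifts in which *every* factor is small or has short chains of faces. Theorem 4.5 also permits nice factors of any size.

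Several ideas below have precedents. Moving a local obstruction to a point where a selection is smooth is Scheiderer's strategy [25]. Singular curves are a known source of nonnegative functions that are not sums of squares [24], and the failure of nonnegative extension from curves is studied in [3]. The passage from generic continuity to continuity follows the approach of Járai [12] to functional equations. Convex sets with prescribed faces are sandwiched between given sets, in a different setting, in [16].

## 3 Regularity of an arbitrary lift

We start with the example that drives the argument.

*Example 1.* Let $(\mathcal K,\mathcal M)$ be a lift of $\mathrm{Mom}_{3,6}$. For $x\in\mathbb R^2$, choose $\sigma(x)\in\mathcal K$ that maps to evaluation at $(1,x)$. The polynomial $(x_2^2-x_1^3)^2$ exposes a face on which the functional $x_1$ is nonnegative. If $\mathcal K$ is nice, some $W\in\mathcal K^*$ satisfies

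$$
\langle W,\sigma(t^2,t^3)\rangle=t^2 .
$$

If $\sigma$ is differentiable at $0$, the nonnegative function $\langle W,\sigma(x)\rangle$ has value and gradient zero there. This is a contradiction.

For a semialgebraic lift, we can translate the cusp to a point where $\sigma$ is smooth. A general lift may have no such point, since any continuous function can be adjoined as a coordinate. Only the following is immediate.

**Lemma 3.1.** *Let $(\mathcal K,\mathcal M)$ be a lift of $\mathcal C$, and let $v:\mathbb R^m\to\mathcal C$ be continuous. There are a residual set $R_0\subseteq\mathbb R^m$ and a continuous map $\sigma:R_0\to\mathcal K$ with $\mathcal M\sigma=v$.*

*Proof.* Let $\sigma(x)$ be the point of least norm in $\mathcal K\cap\mathcal M^{-1}(v(x))$. Since $\mathcal K$ is closed, $\|\sigma\|$ is lower semicontinuous. It is therefore continuous at each point $x$ of a residual set. As $x'\to x$, every cluster point of the bounded family $\sigma(x')$ lies over $v(x)$ and has norm $\|\sigma(x)\|$. Hence it equals $\sigma(x)$. ∎

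The next theorem enlarges the line through $\sigma(x)$ to a subspace that depends smoothly on $x$, while staying inside the spans of $\sigma$ along translates of a curve.

**Theorem 3.2.** *Let $\gamma$ be a real analytic curve in $\mathbb R^m$, defined near $[-1,1]$, with $\gamma(0)=0$. Assume that $\Gamma=\gamma((-1,1))$ spans $\mathbb R^m$. Let $R_0$ be residual in a nonempty open set $\Omega_0$, let $\sigma:R_0\to\mathbb E$ be continuous, and put*

$$
S(a)=\operatorname{span}\sigma\big(R_0\cap(a+\Gamma)\big). \tag{3.1}
$$

*For every integer $r\ge 0$ there are a nonempty open set $\Omega\subseteq\Omega_0$, a set $R\subseteq R_0$ residual in $\Omega$, and a $C^r$ projector-valued map $P$ on $\Omega$ such that:*

1. *$P(x)\sigma(x)=\sigma(x)$ for $x\in R$;*
2. *$\operatorname{range}P(x)\subseteq S(a)$ for $a\in R$ and $x\in\Omega\cap(a+\Gamma)$.*

*Proof.* **Step 1: a maximal pair.** A *pair* consists of two continuous projector-valued maps $P,Q$ of constant ranks. They are defined on a set $R\subseteq R_0$ that is residual in a nonempty open set $\Omega\subseteq\Omega_0$. For all $a,x\in R$ we require

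$$
\sigma(x)\in\operatorname{range}P(x),\qquad \ker Q(a)\subseteq S(a),\qquad Q(a)P(x)=0\ \text{ if }x-a\in\Gamma .
$$

For a continuous projector-valued map $T$ on such a set $R$, and either sign, define

$$
T^\pm(a)=\sum_{x\in R\cap(a\pm\Gamma)}\operatorname{range}T(x).
$$

This subspace is continuous and of constant dimension on a residual subset of some smaller open set. Indeed, choose $a_0\in R$ maximizing its dimension, and finitely many points $a_0\pm\gamma(t_i)\in R$ that realize the sum. The points $a\in R$ with all $a\pm\gamma(t_i)\in R$ form a residual set near $a_0$. On that set the matrix $\sum_iT(a\pm\gamma(t_i))$ is continuous. Near $a_0$ its rank cannot drop, and by maximality its range is $T^\pm(a)$.

Pairs exist. Shrink $\Omega_0$ so that $\sigma$ vanishes everywhere or nowhere, let $P$ project onto $\operatorname{span}\sigma$, and let $Q$ project onto $(P^+)^\perp$ on a smaller domain.

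Fix a pair with $\operatorname{rank}P+\operatorname{rank}Q$ maximal. For even $j$ put $T_j=P$ and $\gamma_j=-\gamma$. For odd $j$ put $T_j=Q$ and $\gamma_j=\gamma$. Then

$$
T_j(x)\,T_{j-1}(x+\gamma_j(t))=0 \tag{3.2}
$$

whenever $|t|<1$ and both points lie in $R$.

For each $j\ge1$, every nonempty open $O\subseteq\Omega$ contains a point $x\in R$ and finitely many points $x+\gamma_j(t_i)\in R$ with

$$
\bigcap_i\ker T_{j-1}(x+\gamma_j(t_i))=\operatorname{range}T_j(x). \tag{3.3}
$$

Otherwise, restrict the pair to $O$ and replace $T_j$ by the projector onto $(T_{j-1}^\pm)^\perp$, with the sign of $\gamma_j$. On a smaller domain this is a pair of larger total rank.

**Step 2: nested domains.** A *cluster value* of $T_j$ at $x\in\Omega$ is a limit of $T_j$ along a sequence in $R$ tending to $x$. Cluster values exist by compactness and are unique at points of $R$. Since $T_j$ is continuous on $R$, any dense subset of $R$ gives the same cluster values.

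Starting from $O_0=\Omega$, we choose nonempty open sets $O_0\supseteq O_1\supseteq\cdots$. For each $j\ge1$ we also choose finitely many open intervals $J_{j,i}\subseteq(-1,1)$, so that for all $x\in O_j$ and $t_i\in J_{j,i}$,

$$
x+\gamma_j(t_i)\in O_{j-1},\qquad \dim\bigcap_i\ker A_i\le\operatorname{rank}T_j . \tag{3.4}
$$

Here $A_i$ is any cluster value of $T_{j-1}$ at $x+\gamma_j(t_i)$.

To obtain them, apply (3.3) in $O_{j-1}$ and take small neighborhoods of $x$ and of the $t_i$. Cluster values near a point of $R$ are close to the value at that point, and the rank of $\sum_iA_i$ is lower semicontinuous.

**Step 3: continuity.** Let $Z_j\subseteq\Omega\setminus R$ be the set where $T_j$ has more than one cluster value. We claim that

$$
x\in O_j\cap Z_j\quad\Longrightarrow\quad x+\gamma_j(J_{j,i})\subseteq O_{j-1}\cap Z_{j-1}\ \text{ for some }i. \tag{3.5}
$$

Suppose not. For each $i$, choose $t_i\in J_{j,i}$ such that $T_{j-1}$ has a unique cluster value $A_i$ at $x+\gamma_j(t_i)$. Any cluster value $A$ of $T_j$ at $x$ is a limit along points $x'\in R$ with all $x'+\gamma_j(t_i)\in R$, because these points are residual in $O_j$. So (3.2) gives $AA_i=0$. By (3.4), $A$ is the projector onto $\bigcap_i\ker A_i$. Thus $A$ is unique, a contradiction.

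Now suppose that $x\in O_j\cap Z_j$ with $j\ge m$. Consider

$$
\Psi(t_1,\dots,t_m)=x+\gamma_j(t_1)+\gamma_{j-1}(t_2)+\dots+\gamma_{j-m+1}(t_m).
$$

Its Jacobian $\pm\det(\gamma'(t_1),\dots,\gamma'(t_m))$ is analytic and not identically zero. Hence $\Psi$ is a local diffeomorphism on a dense open set, and $N=\Psi^{-1}(\Omega\setminus R)$ is meager.

Choose $t_1,t_2,\dots,t_m$ successively in the intervals supplied by (3.5). By Kuratowski–Ulam, we can keep the remaining section of $N$ meager at each choice, and finish with $(t_1,\dots,t_m)\notin N$. But (3.5) gives $\Psi(t_1,\dots,t_m)\in Z_{j-m}\subseteq\Omega\setminus R$, a contradiction.

For $j\ge m$, therefore, $T_j$ has a unique cluster value at each point of $O_j$. These values extend $T_j$ continuously to $O_j$. Relation (3.2) passes to the extensions by density.

**Step 4: smoothness.** By analyticity and compactness, there is a $k$ such that $\gamma'(t),\dots,\gamma^{(k)}(t)$ span $\mathbb R^m$ for every $t\in[-1,1]$. Van der Corput's lemma [26, Chapter VIII, §§1.2, 3.2] then gives

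$$
\Big|\int e^{i\langle\xi,\gamma(t)\rangle}\chi(t)\,dt\Big|\le c_\chi(1+\|\xi\|)^{-1/k}\qquad\text{for }\chi\in C_c^\infty(-1,1). \tag{3.6}
$$

For $j>m$, choose a smooth $\chi_j\ge0$ with compact support in $\bigcup_iJ_{j,i}$ that is positive somewhere in each $J_{j,i}$. Put

$$
A(x)=\int T_{j-1}(x+\gamma_j(t))\,\chi_j(t)\,dt,\qquad x\in O_j.
$$

By (3.6) and Plancherel's theorem, if $T_{j-1}$ lies in the Sobolev space $H^s_{\rm loc}(O_{j-1})$, then $A\in H^{s+1/k}_{\rm loc}(O_j)$.

The integrand is continuous and positive semidefinite. So (3.2) and (3.4) give $\ker A(x)=\operatorname{range}T_j(x)$. Write

$$
\det(\lambda I-A(x))=\lambda^{\operatorname{rank}T_j}p_x(\lambda).
$$

Then $p_x(0)\ne0$ and $T_j(x)=p_x(A(x))/p_x(0)$. For $s>0$, the continuous functions in $H^s_{\rm loc}$ form an algebra that contains the reciprocal of each of its nowhere vanishing members [2, §2.8]. Hence $T_j\in H^{s+1/k}_{\rm loc}(O_j)$.

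Starting from $T_m\in L^2_{\rm loc}$, we get $T_j\in H^{(j-m)/k}_{\rm loc}(O_j)$. For large even $j$, Sobolev embedding shows that $P$ is $C^r$ on $O_j$. Replace $\Omega$ by $O_j$ and $R$ by $R\cap O_j$. Assertion 1 is part of the definition of a pair. Assertion 2 follows from $\operatorname{range}P(x)\subseteq\ker Q(a)\subseteq S(a)$. ∎

### 3.1 Connection to cusps

**Definition 3.3.** Let $q\ge3$ be odd. A *cusp of order $q$* in $\mathbb R^m$ is a curve $\gamma(t)=\phi(t^2,t^q)$, $|t|<1$, where $\phi$ is real analytic near $[-1,1]^2$, $\phi(0,0)=0$, and the first coordinate of $\phi(u,w)$ is $u$. We denote its image by $\Gamma$.

**Proposition 3.4.** *Let $\gamma$ be a cusp of order $q$, and let $\sigma$, $R_0$, $\Omega_0$ and $S$ be as in (3.1). There are points $a,x^j\in R_0$ such that, as $j\to\infty$,*

$$
\|x^j-a\|=O(j^{-1}),\qquad x^j_1-a_1=-j^{-1}+O(j^{-2}),\qquad \operatorname{dist}(\sigma(x^j),S(a))=O(j^{-q}).
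$$

*Proof.* Let $V=\operatorname{span}\Gamma$. By Kuratowski–Ulam, some translate of $V$ meets $\Omega_0$ in a nonempty set in which $R_0$ is residual. We work in this translate and replace $\phi$ by its projection onto $V$. This changes neither $\gamma$ nor the vector $\partial_u\phi(0,0)=\gamma''(0)/2$, whose first coordinate is $1$.

Apply Theorem 3.2 with $r=q$. A countable union of meager sets is meager, so we can choose $a\in R$ such that $x^j=a+\phi(-1/j,0)$ lies in $R$ for all large $j$. The first two estimates follow.

Let $\Pi$ project onto $S(a)^\perp$, and put $H(u,w)=\Pi P(a+\phi(u,w))$. This map is $C^q$ near the origin. Since $q$ is odd, $H(t^2,\pm t^q)=0$ for small $t$. Taylor expansion in $w$ gives

$$
0=H(t^2,t^q)+H(t^2,-t^q)=2H(t^2,0)+O(t^{2q}).
$$

Thus $H(u,0)=O(u^q)$ for $u\ge0$. Its derivatives of order less than $q$ therefore vanish at $0$, and $H(u,0)=O(|u|^q)$ for $u<0$ as well. Finally,

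$$
\Pi\sigma(x^j)=H(-1/j,0)\,\sigma(x^j),
$$

and $\sigma(x^j)\to\sigma(a)$. ∎

**Definition 3.5.** A convex cone $\mathcal C$ has a *moving cusp of order $q$* if there are a cusp of order $q$ in some $\mathbb R^m$ and a continuous map $v:\mathbb R^m\to\mathcal C$ with the following property. For every $a\in\mathbb R^m$ there are $F_a\unlhd\mathcal C$ and $y_a\in F_a^*$ such that

$$
v(a+\Gamma)\subseteq F_a,\qquad \langle y_a,v(x)\rangle=x_1-a_1\quad\text{for all }x.
$$

**Theorem 3.6.** *Suppose that $\mathcal C$ has a moving cusp of order $q$, and let $(\mathcal K,\mathcal M)$ be any lift. For some $a$, the face $G=\mathcal K\cap\mathcal M^{-1}(F_a)$ satisfies:*

1. *$\mathcal K^*+G^\perp\ne G^*$, so $\mathcal K$ is not nice;*
2. *the system (2.2) has no error bound with exponent greater than $1/q$.*

*Proof.* Take $\sigma$ from Lemma 3.1 and $a,x^j$ from Proposition 3.4. Put $X_j=\sigma(x^j)$ and $Y=\mathcal M^*y_a\in G^*$. Since $S(a)\subseteq\operatorname{span}G$,

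$$
X_j\to\sigma(a)\in G,\qquad \langle Y,X_j\rangle=-j^{-1}+O(j^{-2}),\qquad \operatorname{dist}(X_j,\operatorname{span}G)=O(j^{-q}). \tag{3.7}
$$

Lemma 2.1 gives assertion 1. Assertion 2 follows from $\|Y\|\operatorname{dist}(X_j,G)\ge-\langle Y,X_j\rangle$. ∎

## 4 Cones without nice lifts

### 4.1 Moment cones

For $n\ge2$, Hilbert's cases are $n=2$, $d=1$ and $(n,d)=(3,2)$. They are exactly the cases with $d^{n-2}\le2$.

**Theorem 4.1.** *Let $n\ge2$ and $d\ge1$. The cone $\mathrm{Mom}_{n,2d}$ is a linear image of a nice cone if and only if $d^{n-2}\le2$.*

*If $d^{n-2}>2$, every lift has a proper exposed face for which (2.2), a system of singularity degree one, has no error bound with exponent $\theta\ge2d^{2-n}$.*

*Proof.* In Hilbert's cases every nonnegative form is a sum of squares [10]. The moment cone is then spectrahedral, hence nice.

Otherwise put $m=n-1$, and let $v(x)$ be evaluation at $(1,x)$. Consider the following polynomials of degree at most $d$:

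$$
h_i=x_{i+1}-x_i^d\quad(1\le i\le m-2),\qquad h_{m-1}=x_m^2-g .
$$

The monomial $g$ and an integer $q$ are given by the table.

| case | $g$ | $q$ |
|---|---|---|
| $d$ odd | $x_{m-1}^d$ | $d^{m-1}$ |
| $d$ even, $m\ge3$ | $x_1x_{m-1}^{d-1}$ | $1+(d-1)d^{m-2}$ |
| $d$ even, $m=2$ | $x_1^{d-1}$ | $d-1$ |

In each case $q$ is odd and $q>d^{n-2}/2>1$. At a common zero of the $h_i$ we have $x_m^2=x_1^q$, so $x_1\ge0$. All $h_i$ vanish on the cusp of order $q$ given by

$$
\phi(u,w)=(u,u^d,\dots,u^{d^{m-2}},w).
$$

Let $f_a$ and $y_a$ be the homogenizations to degree $2d$ of $\sum_ih_i(x-a)^2$ and $x_1-a_1$. The face $F_a=\mathrm{Mom}_{n,2d}\cap f_a^\perp$ is generated by evaluations at the zeros of $f_a$. The form $y_a$ is nonnegative at the affine zeros and vanishes at infinity. Hence $y_a\in F_a^*$, and we have a moving cusp of order $q$.

Now apply Theorem 3.6. The resulting face is proper and is exposed by $\mathcal M^*f_a$. ∎

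In particular, these cones have no lift over hyperbolicity cones, which are nice by [15]. For quartic moments the exponent is below $2^{3-n}$ in every lift, although facial reduction ends after one step.

### 4.2 Separable cones and nonnegative forms

**Theorem 4.2.** *For $k,l\ge2$, the cone $\mathrm{Sep}_{k,l}$ is a linear image of a nice cone if and only if $kl\le6$. If $kl>6$, it has a moving cusp of order $3$.*

*Proof.* For $kl\le6$, separability of a positive semidefinite matrix is equivalent to positivity of its partial transpose [11]. The cone is then spectrahedral.

Otherwise we may assume that $l\ge4$ or $k=l=3$. Identify the chart $\xi_0=\eta_0=1$ with $\mathbb R^m$. Write $\zeta=\xi_1$, and take $\operatorname{Re}\zeta$ as the first real coordinate. Let $v(x)=(\xi\otimes\eta)(\xi\otimes\eta)^*$.

Call a polynomial *admissible* if it is biaffine in $(\xi,\eta)$ or in $(\bar\xi,\eta)$. Translates of admissible polynomials are admissible. If $h$ is admissible, then $|h|^2$ homogenizes to a nonnegative Hermitian form on product vectors, that is, to an element of $\mathrm{Sep}_{k,l}^*$.

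For $l\ge4$, let $h_1,\dots,h_4$ be

$$
\eta_1-\zeta,\qquad \eta_2-\bar\zeta(1+\eta_1),\qquad \eta_3-\bar\zeta(\eta_2-3\eta_1),\qquad \eta_3+\zeta(\eta_1+\eta_2).
$$

For $k=l=3$, let them be

$$
\eta_1-\zeta,\qquad \eta_2-\zeta\eta_1,\qquad \xi_2-\eta_2,\qquad \bar\zeta\eta_2+\bar\xi_2\eta_1+\eta_2-2\bar\zeta\eta_1+\bar\xi_2 .
$$

All are admissible. In both cases the first three equations express three coordinates as polynomials in $\zeta,\bar\zeta$. The fourth then becomes

$$
\zeta^2\bar\zeta+\zeta\bar\zeta^2+(\zeta-\bar\zeta)^2=0 .
$$

For $\zeta=u+is$ this reads $u^3=(2-u)s^2$, which forces $u\ge0$. Define $\phi$ by $\zeta=u+iw/\sqrt{2-u}$ and the first three equations, setting unused coordinates to zero. This gives a cusp of order $3$ on which all $h_i$ vanish.

Let $F_a$ be the face exposed by the homogenization of $\sum_i|h_i(x-a)|^2$, and let

$$
y_a=\big(\operatorname{Re}(\xi_1\bar\xi_0)-a_1|\xi_0|^2\big)|\eta_0|^2 .
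$$

This form vanishes outside the chart and equals $x_1-a_1$ in it. So $y_a\in F_a^*$, and Theorem 3.6 applies. ∎

**Proposition 4.3.** *For $n\ge4$ and $d\ge6$, the cone $\mathrm{Pos}_{n,2d}$ has a moving cusp of order $3$, and hence no nice lift.*

*Proof.* The polynomial $g(x,t)=(x_2^2-x_1^3)^2+t^{10}x_1+t^{12}$ is nonnegative. Indeed, for $x_1<0$ it is at least $x_1^6-t^{10}|x_1|+t^{12}\ge0$.

Dehomogenize, and let $v(x)$ be the polynomial $(b_1,b_2,t,\dots)\mapsto g(x-b,t)$. The nonnegative polynomials $f$ with $f(a_1,a_2,t,0,\dots,0)=O(t^{10})$ as $t\to0$ form a face $F_a$. Let $y_a(f)$ be the coefficient of $t^{10}$ in this restriction. Then Definition 3.5 holds with $\gamma(t)=(t^2,t^3)$. ∎

### 4.3 Lifts with factors that are not nice

The exponential cone is not facially exposed, so it is not nice. However, entropy cones satisfy the inequality of Lemma 2.1 along sequences of constant rank, and this is enough.

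**Lemma 4.4.** *Let $G\unlhd\mathrm{QRE}_k$ and $Y\in G^*$. Suppose that $X_j=(A_j,B_j,t_j)\in\mathrm{QRE}_k$ converges to $(A,B,t)$, with $\operatorname{rank}A_j=\operatorname{rank}A$ and $\operatorname{rank}B_j=\operatorname{rank}B$. If $\delta_j=\operatorname{dist}(X_j,\operatorname{span}G)\to0$, then $\langle Y,X_j\rangle\ge-O(\delta_j)$.*

*Proof.* The two matrix components have constant ranges $U\subseteq V$ on $\operatorname{ri}G$. The function $D$ is analytic on the positive semidefinite pairs with exactly these ranges.

First suppose that the entropy inequality is strict somewhere on $\operatorname{ri}G$. Then $G$ consists of all points of $\mathrm{QRE}_k$ whose ranges lie in $U$ and $V$. The nonzero eigenvalues of $A_j$ and $B_j$ are bounded away from zero. So unit vectors in their ranges lie within $O(\delta_j)$ of $U$ and $V$, respectively.

Take an orthonormal basis adapted to $\operatorname{range}A_j\subseteq\operatorname{range}B_j\subseteq\mathbb C^k$. Project its first group of vectors to $U$ and its second group to $V$, and apply Gram–Schmidt. This gives a unitary $W_j=I+O(\delta_j)$ carrying the two ranges into $U$ and $V$. By unitary invariance,

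$$
(W_jA_jW_j^*,\,W_jB_jW_j^*,\,t_j)\in G.
$$

Hence $\operatorname{dist}(X_j,G)=O(\delta_j)$, which suffices.

Now suppose that equality holds throughout $\operatorname{ri}G$. Let $\mathcal S$ be the nice cone of all triples with positive semidefinite matrix components, and put $G'=\mathcal S\cap\operatorname{span}G$. The set $\operatorname{ri}G$ is open in $\operatorname{ri}G'$, and the ranges on $\operatorname{ri}G'$ are $U,V$. By analytic continuation, equality holds on all of $\operatorname{ri}G'$. Thus $G'\subseteq\mathrm{QRE}_k$, and $G'=G$.

Let $\Phi$ be the smallest face of $\mathcal S$ containing $G$. By (2.1) and niceness of $\mathcal S$,

$$
G^*=\Phi^*+G^\perp=\mathcal S^*+G^\perp\subseteq\mathrm{QRE}_k^*+G^\perp .
$$

Lemma 2.1 finishes the proof. ∎

Let $\ell(\mathcal K)\le\dim\mathcal K$ be the largest number of strict inclusions in a chain of nonempty faces of $\mathcal K$.

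**Theorem 4.5.**

1. *A cone with a moving cusp has no lift over nice cones and quantum relative entropy cones.*
2. *For $\mathrm{Mom}_{n,2d}$ with $d^{n-2}>2$, this remains true if one also allows any number of arbitrary closed convex cones $\mathcal K_i$ with*
$$
\ell(\mathcal K_i)\le\ell_0:=\binom{n+d-1}{d}-4d-n .
$$

*Proof.* 1. Suppose that $\mathcal K=L\cap\prod_i\mathcal K_i$ is such a lift, and take $\sigma=(\sigma_i)$ from Lemma 3.1. Rank is lower semicontinuous and bounded. So we can restrict to an open set $\Omega_0$ on which the matrix components of $\sigma$ in the entropy factors have constant ranks. The proof of Theorem 3.6 then gives $G$, $Y$ and $X_j=(X_{j,i})_i$ satisfying (3.7).

Let $G_i$ be the smallest face of $\mathcal K_i$ containing the $i$th projection of $G$. A point of $\operatorname{ri}G$ lies in $L\cap\prod_i\operatorname{ri}G_i$, so $G=L\cap\prod_iG_i$. By (2.1), there are $Y_i\in G_i^*$ with

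$$
\langle Y,X_j\rangle=\sum_i\langle Y_i,X_{j,i}\rangle,\qquad \operatorname{dist}(X_{j,i},\operatorname{span}G_i)=O(j^{-3}). \tag{4.1}
$$

By Lemmas 2.1 and 4.4, each summand is at least $-O(j^{-3})$. This contradicts (3.7).

2. We may assume $\ell_0\ge1$. Call the additional factors *short*. We will enlarge $F_a$ so that $X_{j,i}\in G_i$ for every short factor.

Let $m=n-1$, with $v$ as in Theorem 4.1. For $n=3$, take $\gamma=(t^2,t^3)$ and $h_1=x_2^2-x_1^3$. For $n\ge4$, take

$$
\gamma=(t^2,t^4,t^3,0,\dots,0),\qquad (h_1,\dots,h_{m-1})=(x_2-x_1^2,\ x_3^2-x_1x_2,\ x_4,\dots,x_m).
$$

The $h_i$ generate the ideal $\mathcal I$ of $\Gamma$, since the quotient by them is $\mathbb R[t^2,t^3]$. Let $\mathfrak m$ be the ideal of the origin, and let $W$ be the space of polynomials of degree at most $d$ in $\mathfrak m\mathcal I$. Vanishing on $\Gamma$ imposes at most $4d+1$ conditions, and $\dim\mathcal I/\mathfrak m\mathcal I\le n-2$. Hence $\dim W>\ell_0$.

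We build a set $B\subseteq R_0$ in $\ell_0$ rounds, starting from $B=\emptyset$. For each short factor, let $E_i$ be its smallest nonempty face containing $\sigma_i(B)$. The set

$$
\{x\in R_0\cap\Omega_0:\sigma_i(x)\in E_i\}
$$

is relatively closed. Shrink $\Omega_0$ so that each of these sets is either all of $R_0\cap\Omega_0$ or nowhere dense. Then add to $B$ a point of $R_0\cap\Omega_0$ outside the nowhere dense ones. Choose it also outside the zero set of some nonzero member of $W$ that vanishes on the current $B$.

Each round strictly enlarges every $E_i$ that does not yet contain $\sigma_i(R_0\cap\Omega_0)$. After $\ell_0$ rounds, therefore,

$$
\sigma_i(R_0\cap\Omega_0)\subseteq E_i\quad\text{for every short factor}. \tag{4.2}
$$

By construction, $W$ interpolates arbitrary values on $B$. It therefore does so on $B-a$ for all $a$ outside a proper algebraic set. Shrink $\Omega_0$ to avoid that set, and obtain $a,x^j$ from Proposition 3.4.

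Choose $\tilde h_i\in h_i+W$ vanishing on $B-a$. These polynomials also vanish on $\Gamma$. In vector notation $\tilde h=(I+E(x))h$, where $E$ is a polynomial matrix with $E(0)=0$. So near the origin, $\tilde h$ and $h$ have the same zeros. It follows that $x_1+\lambda\|x\|^2$ is nonnegative on all zeros of $\tilde h$ when $\lambda$ is large.

Let $f_a$ and $y_a$ be the homogenizations to degree $2d$ of

$$
\sum_i\tilde h_i(x-a)^2\qquad\text{and}\qquad x_1-a_1+\lambda\|x-a\|^2 .
$$

Since $2d\ge4$, the form $y_a$ vanishes at infinity. Thus $G=\mathcal K\cap(\mathcal M^*f_a)^\perp$ and $Y=\mathcal M^*y_a\in G^*$ satisfy (3.7) with $q=3$.

Now $\sigma(B)\subseteq G$, so $E_i\subseteq G_i$. By (4.2), the short factors contribute nonnegative terms to (4.1). The other factors are handled as in part 1, and we reach the same contradiction. ∎

Since $\ell_0$ is unbounded, no finite list of closed convex cones represents all moment cones, even together with all nice cones and all entropy cones. This holds already for quartic moments.

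## 5 Nice lifts of completely positive cones

For $n\ge5$, the cone $\mathrm{CP}_n$ is not facially exposed (see [14, §3.2]) and has no semidefinite lift [4]. We show that it nevertheless has a nice lift.

A convex set $\mathcal G$, not necessarily closed, has the *extension property* if the following holds. Whenever an affine function is nonnegative on a face and vanishes somewhere on that face, it agrees on the face with an affine function that is nonnegative on $\mathcal G$.

Spectrahedra have this property, because their homogenizations are nice. If a compact convex set $\mathcal B$ has it, then the cone over $\mathcal B\times\{1\}$ is nice: subtract the minimum on the face, extend, and add the minimum back.

A semialgebraic set $S$ is a finite union of sets $\{p=0,\ g_1>0,\dots,g_k>0\}$. For $r\ge1$, let $S[r]$ be obtained by imposing $g_i\ge1/r$ and $\|z\|\le r$. These compact sets increase to $S$, and $\{(z,r):r\ge1,\ z\in S[r]\}$ is closed and semialgebraic.

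**Lemma 5.1.** *Let $\mathcal G\subseteq\mathbb R^N$ be a convex semialgebraic set with the extension property. Let $Z\subseteq\mathcal G$ be nonempty, compact and semialgebraic. There is a compact convex semialgebraic set $\mathcal B$ with the extension property such that $Z\subseteq\mathcal B\subseteq\mathcal G$.*

*Proof.* Put $A_r=\operatorname{conv}(Z\cup\mathcal G[r])$ and $N_r=(\mathbb R^N\setminus\mathcal G)[r]$. Define

$$
\eta_r=\tfrac12\min\{1,\operatorname{dist}(A_r,N_r)\},\qquad \Delta_r=1+\operatorname{diam}A_r,\qquad s_r=\Delta_r^2/\eta_r .
$$

Let $A_r'$ be the closed $\eta_r$-neighborhood of $A_r$. An *$r$-ball* is a closed ball of radius $(s_r^2+\Delta_r^2)^{1/2}$ that contains $A_r'$. These radii are nondecreasing in $r$.

Each $b\in N_r$ lies outside some $r$-ball. Indeed, if $p$ is the point of $A_r'$ nearest to $b$, take the center $p-s_r(b-p)/\|b-p\|$.

Let $\mathcal B_r$ be the intersection of all $r'$-balls with $r'\le r$, and put $\mathcal B=\bigcap_r\mathcal B_r$. This set is compact, convex and semialgebraic, and $Z\subseteq\mathcal B\subseteq\mathcal G$. Moreover,

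$$
z\in\mathcal B\cap A_r,\quad z'\in\mathcal G\cap\mathcal B_r\quad\Longrightarrow\quad z+\epsilon(z'-z)\in\mathcal B\ \text{ for small }\epsilon>0 . \tag{5.1}
$$

To see this, choose $r'\ge r$ with $z'\in A_{r'}$. Balls of index at most $r$, or at least $r'$, contain both points. The remaining balls contain the $\eta_{r'}$-neighborhood of $z$.

Let $y$ be affine and nonnegative on a face $\Phi$ of $\mathcal B$, with $y(z)=0$ for some $z\in\Phi$. We may assume that $\Phi$ is not a single point. Choose $z_0\in\operatorname{ri}\Phi$, and let $G$ be the face of $\mathcal G$ with $z_0\in\operatorname{ri}G$. Then $\Phi\subseteq G$. Fix $r$ with $z,z_0\in A_r$.

The point $z_0$ is the midpoint of a nondegenerate segment in $\mathcal B_r$, and $\mathcal B_r$ is an intersection of balls of bounded radius. Hence $z_0\in\operatorname{int}\mathcal B_r$. Applying (5.1) at $z_0$ gives $z_0\in\operatorname{ri}(\mathcal B\cap G)$, so $\Phi=\mathcal B\cap G$. Applying it at $z$ then gives $y\ge0$ on $G\cap\mathcal B_r$.

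By the sum rule for normal cones [22, Corollary 23.8.1], we can write $y=y_1+y_2$, where $y_1\ge0$ on $G$, $y_2\ge0$ on $\mathcal B_r$, and both vanish at $z$. Extending $y_1$ from $G$ to $\mathcal G$ completes the proof. ∎

**Theorem 5.2.** *For every $n$, the cone $\mathrm{CP}_n$ is a linear image of a nice semialgebraic cone.*

*Proof.* Let $\mathcal D$ be the set of nonempty finite sums of matrices $xx^T$ with $x\in\mathbb R^n_{++}$. Grouping vectors by support writes $\mathrm{CP}_n$ as a finite sum of cones of the form $\mathcal D\cup\{0\}$, in dimensions at most $n$. Products of nice cones are nice, so it suffices to lift $\mathcal D\cup\{0\}$.

**Step 1: the positive part is open.** Put $\mu(x)=\min_ix_i$. Let $\mathcal D_r\subseteq\mathcal D$ consist of the sums that use only vectors with $\mu(x)\ge\|x\|/r$.

Every $X\in\mathcal D$ has a neighborhood in $\mathbb S^n_+$ that lies in some $\mathcal D_r$. Indeed, write $X=VV^T$, where $V$ has positive entries and at least $n$ columns. Then $V=X^{1/2}O$ with $OO^T=I$. A nearby $X'\succeq0$ has the nearby factor $X'^{1/2}O$.

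**Step 2: construction.** Let $\Lambda$ be the set of pairs $(L,A)$ with the following properties: $L$ is a subspace meeting $\mathbb R^n_{++}$, with projector $P_L$; the matrix $A=P_LAP_L$ is symmetric, of operator norm at most one; and $x^TAx>0$ on $L\cap\mathbb R^n_{++}$. Identifying $L$ with $P_L$ makes $\Lambda$ semialgebraic.

For such a pair and a unit vector $x\in\mathbb R^n_{++}$,

$$
x^TAx+2\mu(x)^{-2}\operatorname{dist}(x,L)^2>0 . \tag{5.2}
$$

Indeed, either $P_Lx\in\mathbb R^n_{++}$ or $\operatorname{dist}(x,L)\ge\mu(x)$.

Let $\mathcal W$ be the family of linear functionals on $\mathbb S^n\times\mathbb S^n$ given by

$$
w(X,Y)=\langle A,X\rangle+2\langle I-P_L,\ r^2X+Y\rangle,\qquad r\ge1,\quad (L,A)\in\Lambda[r].
$$

By (5.2), $w(X,0)>0$ for $X\in\mathcal D_r$. For each $r_0$, the members with $r\le r_0$ form a compact family. Define

$$
\mathcal S=\{(X,Y):Y\succeq0,\ X\succeq Y^2\},
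$$

$$
\mathcal G=\{0\}\cup\{(X,Y)\in\mathcal S: X\in\mathcal D,\ w(X,Y)>0\text{ for all }w\in\mathcal W\}.
$$

The set $\mathcal S$ is a spectrahedron on which $\operatorname{range}Y\subseteq\operatorname{range}X$. The set $\mathcal G$ is convex and semialgebraic.

Also, $\mathcal G\setminus\{0\}$ is open in $\mathcal S$. Near any of its points, Step 1 handles the constraints with large $r$, and compactness handles the rest. By (5.2), $\mathcal G$ contains the compact set

$$
Z=\{(\mu(x)^4xx^T,\ \mu(x)^2xx^T):x\ge0,\ \|x\|=1\}.
$$

Once $\mathcal G$ is known to have the extension property, Lemma 5.1 gives a compact $\mathcal B$ between $Z$ and $\mathcal G$. The cone over $\mathcal B$ is then nice and semialgebraic, and its projection to $X$ is $\mathcal D\cup\{0\}$.

**Step 3: the extension property.** Let $G\ne\{0\}$ be a face of $\mathcal G$, and let $z_0=(X_0,Y_0)\in\operatorname{ri}G$. Then $z_0\ne0$. By openness, $G=\mathcal G\cap\Phi$, where $\Phi$ is the face of $\mathcal S$ with $z_0\in\operatorname{ri}\Phi$.

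Let $y$ be affine and nonnegative on $G$, with a zero $z\in G$. If $z\ne0$, then $z$ is a local minimum of $y$ on $\Phi$. So $y\ge0$ on $\Phi$, and the extension property of $\mathcal S$ applies.

Suppose that $z=0$. Then $y$ is linear and $E=\operatorname{aff}\Phi$ is a subspace. Put $L_0=\operatorname{range}X_0$. Both components of every point of $E$ have range in $L_0$. Let $\mathcal T$ be the set of linear functionals on $E$ that equal $1$ at $z_0$ and are of one of these types:

- (a) nonnegative on $\Phi$;
- (b) of the form $\langle A,X\rangle+\langle A',Y\rangle$, where $A'\succeq0$ and $x^TAx\ge0$ on $L_0\cap\mathbb R^n_{++}$;
- (c) a positive multiple of the restriction of some $w\in\mathcal W$.

Each extends to a functional that is nonnegative on $\mathcal G$. This is clear for (c), and for (a) it is the extension property of $\mathcal S$. For (b), we may assume $A=P_{L_0}AP_{L_0}$. If $x^TAx$ has a zero in $L_0\cap\mathbb R^n_{++}$, that zero is a local minimum on $L_0$, so $A\succeq0$. Otherwise, after scaling, $(L_0,A)\in\Lambda$, and a corresponding $w$ equals $\langle A,X\rangle$ on $E$.

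The set $\mathcal T$ is compact. This is clear for type (a), and for type (c) with bounded $r$. A sequence of type (b), or of type (c) with $r\to\infty$, has the form $\langle A_j,X\rangle+\langle A_j',Y\rangle$. Here $A_j'\succeq0$, and $A_j$ is nonnegative on the members of $\mathcal D_{r_j}$ with range in $L_0$, where $r_j\to\infty$.

Compress $A_j$ to $L_0$ and $A_j'$ to $\operatorname{range}Y_0$; this does not change the functional on $E$. For large $j$ the two terms are nonnegative at $z_0$ and sum to $1$. By Step 1, $A_j$ is nonnegative on a fixed neighborhood of $X_0$ among the matrices with range in $L_0$. Hence both sequences are bounded, and every subsequential limit has type (b).

Consequently $\mathcal T$ generates a closed convex cone. If $y|_E$ were outside it, there would be an $e\in E$ with $y(e)<0$ and $\tau(e)\ge0$ for all $\tau\in\mathcal T$. The three types show, respectively, that:

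- $e\in\operatorname{cl}\operatorname{cone}\Phi$;
- the first component of $e$ is a limit of members of $\mathcal D$ with range in $L_0$;
- $w(e)\ge0$ for all $w\in\mathcal W$.

So for every $\epsilon>0$, a small positive multiple of $e+\epsilon z_0$ lies in $G$. This gives $y(e)\ge0$, a contradiction. Thus $y|_E$ is a nonnegative combination of members of $\mathcal T$, and it extends. ∎

**Corollary 5.3.** *Theorem 4.5 remains true if completely positive cones of any order are also allowed as factors.*

*Proof.* Replace each such factor by its nice lift and pull back the subspace $L$. ∎

## 6 Conclusion

By Theorem 1.1, the singularity degree of a conic problem belongs to the image cone and not to the lift. We have found a second kind of singularity with this property. A moving cusp forces every lift to have a face at which niceness and the Lipschitz error bound both fail. This determines exactly which moment cones and separable cones are linear images of nice cones. The non-exposed faces of completely positive cones, on the other hand, can all be repaired.

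We have not obtained an intrinsic characterization of the linear images of nice cones. We do not know whether copositive cones or cones of nonnegative ternary forms always have nice lifts, or whether the lift in Theorem 5.2 can be made amenable. It would also be interesting to know whether a semialgebraic cone with a nice lift must have a nice semialgebraic lift.
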